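\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\Was}{\mathcal W}
\newcommand{\Wb}{\overline W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\GUE}{GUE}
\DeclareMathOperator{\Wis}{Wis}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}

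\title{\bfseries\Large The Laguerre Unitary Process and Dyson Brownian Motion\\ in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Laguerre Unitary Process is a random walk on $N\times N$ Hermitian matrices with complex Wishart increments. Ipsen proved that, for fixed $N$, the correlation kernel of its eigenvalues tends to that of Dyson Brownian motion at long times. We compare the laws of the two centred eigenvalue processes for every $N$ and every finite or infinite set of integer times $0=t_0<t_1<t_2<\cdots$. Their squared Hellinger distance is, up to absolute constants, $\min\{1,\,N^2/t_1+\sum_j(t_j-t_{j-1})^{-1}\}$, so the dimension enters only through the first observation. When the sum over $j$ tends to zero, we also find the exact asymptotic total variation distance, including in the critical window $t_1\asymp N^2$.
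\end{abstract}

\section{Introduction}

The Laguerre Unitary Process (LUP) was introduced by Ipsen~\cite{Ipsen} as a matrix analogue of the gamma process. Its eigenvalues form a spatiotemporal determinantal point process with a kernel built from Laguerre polynomials~\cite[Theorem~3.7]{Ipsen}. If the dimension $N$ is fixed and all times are multiplied by $\gamma\to\infty$, the rescaled kernel converges to the extended Hermite kernel~\cite[Theorem~4.1]{Ipsen}, which describes Dyson Brownian motion~\cite{Dyson}. In this paper we determine exactly when these two determinantal processes are close in total variation. Both the dimension and the number of observation times may grow. The LUP should not be confused with the Wishart/Laguerre diffusion of~\cite{Bru,KO}. It is a discrete-time walk with independent increments, and it has no stochastic differential equation to compare with Dyson's.

The problem at a single time is well understood. An $N\times N$ Wishart matrix with $d$ degrees of freedom is close to a Gaussian matrix in total variation when $d\gg N^3$. This was shown for all $\beta$-ensembles by Jiang and Li~\cite{JL}, and for real matrices, with a converse, by Bubeck, Ding, Eldan and R\'acz~\cite{BDER}. R\'acz and Richey~\cite{RR} computed the limiting distance for $d\asymp N^3$ in the real case. See~\cite{BG} for non-Gaussian entries, \cite{CW} for the regimes below $N^3$, and~\cite{Meyer} for a non-asymptotic bound. For several times one can apply this theory to each increment. That compares the full matrices, and leads to the sufficient condition
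\begin{equation}\label{old}
N^2\sum_j\frac1{t_j-t_{j-1}}\to0 .
\end{equation}
We will see that the eigenvalues require much less.

We first fix the objects to be compared. We write $G\sim\GUE(s)$ for a Hermitian matrix with density proportional to $e^{-\tr G^2/2s}$. We write $W\sim\Wis(d)$ if $W=VV^*$, where $V$ is an $N\times d$ matrix of independent standard complex Gaussians, and then $\Wb:=W-d$. Scalars stand for multiples of the identity. The vector of increasingly ordered eigenvalues of $A$ is $\lambda(A)$.

\begin{definition}
The LUP is the random walk $\mathbf L(t)$, $t=0,1,\dots$, with $\mathbf L(0)=0$ and independent $\Wis(N)$ increments. Let $\mathbf B$ be Hermitian Brownian motion, with $\mathbf B(s)\sim\GUE(s)$. For a finite or infinite sequence of integers $0=t_0<t_1<t_2<\cdots$, put $\Delta_j=t_j-t_{j-1}$, and let $\PP$ and $\QQ$ be the laws of
\[
\big(\lambda(\mathbf L(t_j)-Nt_j)\big)_{j\ge1}\qquad\text{and}\qquad\big(\lambda(\mathbf B(Nt_j))\big)_{j\ge1}.
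\]
\end{definition}

Let $\TV\in[0,1]$ be the total variation distance and $H^2=\int(\sqrt p-\sqrt q)^2$ the squared Hellinger distance, so that $H^2/2\le\TV\le H$. Neither changes when both laws are rescaled. Thus the limit in~\cite{Ipsen} corresponds to $t_j=\gamma\tau_j$, with $N$ and finitely many $\tau_j$ fixed.

\begin{theorem}\label{thm:order}
Let
\[
\eps=\frac{N^2}{t_1}+\sum_{j\ge1}\frac1{\Delta_j}.
\]
There are absolute constants $c,C>0$ such that, for every $N$ and every sequence of times,
\[
c\min(1,\eps)\le H^2(\PP,\QQ)\le C\eps
\qquad\text{and}\qquad
1-\TV(\PP,\QQ)\le C\eps^{-1/32}.
\]
In particular, $\TV(\PP,\QQ)\to0$ if and only if $\eps\to0$, and $\TV(\PP,\QQ)\to1$ if $\eps\to\infty$.
\end{theorem}

So the factor $N^2$ in~\eqref{old} can be removed from every term but the first, and the resulting condition is necessary. When the sum in $\eps$ is negligible, we can say more.

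\begin{theorem}\label{thm:profile}
Let $N$ and the times vary in any way such that $\sum_j\Delta_j^{-1}\to0$. Then
\[
\TV(\PP,\QQ)-\erf\sqrt{\I/8}\to0,
\qquad\text{where}\qquad
\I=\frac{N^2}3\sum_{j\ge1}\frac{t_j-t_{j-1}}{t_j^2+t_jt_{j-1}+t_{j-1}^2}.
\]
\end{theorem}

For one time this is the complex version of the formula in~\cite{RR}. Evaluating $\eps$ and $\I$ gives the following examples.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For $J\ge2$ equally spaced times from $\gamma$ to $2\gamma$, we have $\TV(\PP,\QQ)\to0$ if and only if $\gamma/(N^2+J^2)\to\infty$.
\item[(ii)] For the infinite sequence $t_{j+1}=\lceil(1+1/N)t_j\rceil$, $j\ge1$, we have $\TV(\PP,\QQ)\to0$ if and only if $t_1/N^2\to\infty$.
\item[(iii)] Suppose that $\sum_j\Delta_j^{-1}\to0$ and $t_1/N^2\to\tau\in(0,\infty)$. If $t_1$ is the only observation time, then $\TV(\PP,\QQ)\to\erf(1/\sqrt{24\tau})$. If instead $\sup_{j\ge2}\Delta_j/t_j\to0$ and $\sup_jt_j/t_1\to\infty$, then $\TV(\PP,\QQ)\to\erf(1/\sqrt{18\tau})$.
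\end{enumerate}
\end{corollary}

Condition~\eqref{old} would require $\gamma\gg N^2J^2$ in~(i) and $t_1\gg N^4$ in~(ii). Our results concern laws rather than pointwise values of kernels, and we do not identify the limiting distance when $\sum_j\Delta_j^{-1}$ has a finite positive limit.

We end this section with a word on the method. A single increment may be almost singular with respect to the GUE, so matrix densities alone cannot give these theorems. We instead interpolate between the two increments and find an explicit velocity field for the eigenvalues (Proposition~\ref{prop:velocity}). This field drives the upper bound, the lower bound and the exact asymptotics. Bounding a Wasserstein distance by a Stein identity along a Gaussian interpolation is an idea of Ledoux, Nourdin and Peccati~\cite{LNP}. Using one half of an increment to smooth the other is in the spirit of Bergstr\"om's method~\cite{Bergstrom}. The steps are combined through the Hellinger process, as in~\cite{KLS}.

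\section{Transition kernels of the two processes}

This section collects notation and three general estimates. We write $|A|$ for the Hilbert--Schmidt or Euclidean norm, $\|A\|$ for the operator norm, $[\xi]_p=(\E|\xi|^p)^{1/p}$, and $A\circ B=(AB+BA)/2$. The constants in $\lesssim$, and $c,C$, are absolute. By martingale convergence, both distances for infinitely many times are limits of the distances for finitely many. We therefore assume that there are finitely many times.

We use the Hoffman--Wielandt inequality $|\lambda(A)-\lambda(B)|\le|A-B|$ and the following standard facts. If $G\sim\GUE(s)$ and $W\sim\Wis(d)$ with $d\ge N$, then for each fixed $p$
\begin{equation}\label{norms}
[\|G\|]_p\lesssim\sqrt{Ns},\qquad[\|\Wb\|]_p\lesssim\sqrt{Nd},\qquad[\|W\|]_p\lesssim d .
\end{equation}
The event $\|G\|>3\sqrt{Ns}$ has probability at most $Ce^{-cN}$. The Gaussian Poincar\'e inequality gives
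\begin{equation}\label{poincare}
\Var F(G)\le s\,\E|\nabla F|^2,\qquad\Var F(W)\le2\,\E\big[\|W\|\,|\nabla F|^2\big].
\end{equation}
For fixed Hermitian $A$, with $\partial_K$ the derivative in the direction $K$,
\begin{equation}\label{ibp}
\E[\tr(AG)F(G)]=s\,\E\,\partial_AF(G),\qquad
\E[\tr(A\Wb)F(W)]=\E\,\partial_{A\circ W}F(W).
\end{equation}
Both formulae are Gaussian integration by parts, the second along the vector field $V\mapsto AV/2$. They hold when $F$ and its weak gradient in the Gaussian variables are square integrable.

Let $P_d(x)$ be the law of $\lambda(\diag x+\Wb)$ with $W\sim\Wis(d)$, and $Q_d(x)$ the law of $\lambda(\diag x+G)$ with $G\sim\GUE(d)$. By unitary invariance these Markov kernels satisfy
\begin{equation}\label{commute}
P_dP_{d'}=P_{d+d'},\qquad Q_dQ_{d'}=Q_{d+d'},\qquad P_dQ_{d'}=Q_{d'}P_d .
\end{equation}
Put $n_j=Nt_j$ and $d_j=N\Delta_j$. Then $\PP$ and $\QQ$ are Markov chains started at $0$, with kernels $P_{d_j}$ and $Q_{d_j}$. We denote the quadratic Wasserstein distance on $\R^N$ by $\Was$.

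\begin{lemma}\label{lem:smooth}
If $d\ge4N$ and $K\in\{P_d,Q_d\}$, then $H(\mu K,\nu K)\le\Was(\mu,\nu)/\sqrt d$ for all probability measures $\mu,\nu$.
\end{lemma}

\begin{proof}
Since $H^2$ is jointly convex, it suffices to treat point masses at $x$ and $x'$. Put $D=\diag(x-x')$. Taking eigenvalues decreases $H$, so we may compare the matrix density $p$ with its translate by $D$. Their squared distance is at most $\int(\partial_D\sqrt p)^2=\frac14\E(\partial_D\log p)^2$. For the GUE the last expectation is $|D|^2/d$.

The Wishart density is proportional to $(\det W)^{d-N}e^{-\tr W}$ on the positive cone. As $d-N\ge3$, its extension by zero is $C^2$ and has a $C^1$ square root. Hence
\[
\E(\partial_D\log p)^2=(d-N)\,\E\tr(W^{-1}D)^2\le(d-N)\,\E\tr(D^2W^{-2})=\frac{d\,|D|^2}{(d-N)^2-1}\le\frac{2|D|^2}d .
\]
Here we used unitary invariance and $\E\tr W^{-2}=Nd/((d-N)^3-(d-N))$, see~\cite[Lemma~2.10]{TV}.
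\end{proof}

\begin{lemma}\label{lem:test}
Suppose that the means of a function $f$ under $\mu$ and $\nu$ differ by $D$, and that both variances are at most $v$. Then $H^2(\mu,\nu)\ge D^2/(D^2+4v)$ and $1-\TV(\mu,\nu)\le8v/D^2$.
\end{lemma}

\begin{proof}
Shift $f$ so that its means are $\pm D/2$. By Cauchy--Schwarz,
\[
D^2=\Big(\int f(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)\Big)^2\le2H^2\int f^2(p+q)\le H^2(4v+D^2).
\]
The second claim is Chebyshev's inequality for the event $f>0$.
\end{proof}

Estimates of the next type are classical~\cite{KLS}. A short proof of the forms we need is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:chain}
Let $\mu,\nu$ be laws of a finite sequence whose $j$th term has conditional densities $p_j,q_j$ given the past. Put $h_j=H^2(p_j,q_j)$, which is a function of the past, and $h=\sum_jh_j$. For every $\theta>0$:
\begin{enumerate}
\item[(a)] $H^2(\mu,\nu)\le15\,\E_\nu h$;
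\item[(b)] $H^2(\mu,\nu)\ge\frac{\theta}{2+4\theta}\,\nu(h\ge\theta)$;
\item[(c)] $1-\TV(\mu,\nu)\le e^{-\theta/2}+\nu(h<\theta)^{1/2}$;
\item[(d)] $\TV(\mu,\nu)\le8\sqrt\theta+\nu(h>\theta)$.
\end{enumerate}
\end{lemma}

\section{Interpolation and the upper bound}\label{sec:upper}

Our aim here is to bound $H(P_d(x),Q_d(x))$ when $x$ is a GUE spectrum. We prepare three lemmas. For $y\in\R^N$ with distinct coordinates and $w\in\R^N$, put
\[
\varphi_k=\sum_{l\ne k}\frac1{y_k-y_l},\qquad
\psi_k=\sum_{l\ne k}\frac1{(y_k-y_l)^2},\qquad
\Psi=\sum_k\psi_k,\qquad
T(w)_k=\sum_{l\ne k}\frac{w_l-w_k}{y_k-y_l}.
\]
The first lemma is the partial fraction computation from Montgomery and Vaughan's proof of Hilbert's inequality~\cite{MV}.

\begin{lemma}\label{lem:hilbert}
We have $\sum_k\varphi_k^2=\Psi$ and $|T(w)|^2\le10\sum_kw_k^2(\varphi_k^2+\psi_k)$.
\end{lemma}

\begin{proof}
Let $c_k=\sum_{l\ne k}w_l/(y_k-y_l)$. For $j\ne l$,
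\[
\sum_{k\ne j,l}\frac1{(y_k-y_j)(y_k-y_l)}=\frac{\varphi_l-\varphi_j}{y_j-y_l}+\frac2{(y_j-y_l)^2}.
\]
Expanding $\sum_kc_k^2$ with this identity gives
\[
\sum_k(c_k+\varphi_kw_k)^2=\sum_kw_k^2(\varphi_k^2+\psi_k)+2\sum_{j\ne l}\frac{w_jw_l}{(y_j-y_l)^2}.
\]
The choice $w=(1,\dots,1)$ yields the first claim. In general the right side is at most $\sum_kw_k^2(\varphi_k^2+3\psi_k)$, and $T(w)_k=(c_k+\varphi_kw_k)-2\varphi_kw_k$.
\end{proof}

\begin{lemma}\label{lem:gaps}
Let $Z\sim\GUE(m)$, let $A$ be a fixed Hermitian matrix, and let $y=\lambda(Z+A)$. Then $\E\Psi\le N^2/m$ and $\E[\|Z\|^2\Psi]\lesssim N^3$.
\end{lemma}

\begin{proof}
Given the unit eigenvectors $u_k$ of $Z+A$, the density of $y$ on $\{y_1<\dots<y_N\}$ is proportional to
\begin{equation}\label{conddens}
\prod_{k<l}(y_k-y_l)^2\prod_ke^{-z_k^2/2m},\qquad z_k=y_k-u_k^*Au_k=u_k^*Zu_k .
\end{equation}
Its logarithmic derivative in $y_k$ is $2\varphi_k-z_k/m$, and its product with $\varphi_k$ vanishes on the walls. Let $\Phi$ be $1$ or $\|Z\|^2$. Integrate $\partial_k(\Phi\varphi_k)$ by parts and sum over $k$. Since $\partial_k\varphi_k=-\psi_k$ and $|\varphi|^2=\Psi$, we obtain
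\[
\E[\Phi\Psi]=\E[\Phi\,\varphi\cdot z]/m-\E[\varphi\cdot\nabla_y\Phi].
\]
All terms are finite, because the squared Vandermonde determinant cancels the poles of $\Psi$. We have $|z|\le|Z|$, and $|\nabla_y\Phi|\le2\sqrt\Phi$ in the second case. Cauchy--Schwarz gives $(\E\Psi)^{1/2}\le N/\sqrt m$ in the first case. In the second it gives $(\E\Phi\Psi)^{1/2}\le[\|Z\||Z|]_2/m+2\lesssim N^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $Z\sim\GUE(m)$ and $W\sim\Wis(d)$ be independent, $0\le b\le1$, and $Y=Z+b\Wb$. Let the unit vector $u$ and the real number $\mu$ be functions of $Y$, and put $\xi=u^*\Wb u-\mu$. If $R\ge|\frac bm\re u^*WZu-\mu|$, then for $p=2,4$
\begin{equation}\label{mom}
\E[\xi^p\,|\,Y]\le\E\big[(p-1)(u^*Wu)\xi^{p-2}+R|\xi|^{p-1}\,\big|\,Y\big].
\end{equation}
Consequently $\E[\xi^p\,|\,Y]\lesssim\E[\|W\|^{p/2}+R^p\,|\,Y]$.
\end{lemma}

\begin{proof}
Given $Y$, the law of $W$ is the Wishart law weighted by $e^{-|Y-b\Wb|^2/2m}$. Apply~\eqref{ibp} with $A=uu^*$ to $\xi^{p-1}$ times this weight. In the direction $A\circ W$, the derivative of $\xi$ is $u^*Wu$, and the logarithmic derivative of the weight is $\frac bm\re u^*WZu$. This proves~\eqref{mom}. Young's inequality gives the last claim.
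\end{proof}

We now define the interpolation. Let $n\ge0$, $d\ge N$, $0<a<1$ and $\sigma^2=(1-a^2)d$. Take independent $X\sim\GUE(n)$, $G\sim\GUE(\sigma^2)$ and $W\sim\Wis(d)$, and set
\[
Y=X+G+a\Wb,\qquad x=\lambda(X),\qquad y=\lambda(Y).
\]
As $a$ runs from $0$ to $1$, the law of $y$ given $X$ moves from $Q_d(x)$ to $P_d(x)$. With $u_k$ the unit eigenvectors of $Y$, put
\[
w_k=u_k^*\Wb u_k,\qquad g_k=u_k^*Gu_k,\qquad
v_k=a\Big(\frac{w_kg_k}{\sigma^2}+T(w)_k\Big).
\]

\begin{proposition}\label{prop:velocity}
For bounded $f\in C^1(\R^N)$ with bounded gradient,
\begin{equation}\label{velocity}
P_df(x)-Q_df(x)=\int_0^1\E[v\cdot\nabla f(y)\,|\,X]\,da .
\end{equation}
Moreover, for every vector $z$ depending only on $X$,
\begin{equation}\label{BB}
\Was\big(P_d(x),Q_d(x)+z\big)\le\int_0^1\E\big[|v-3a^2z|^2\,\big|\,X\big]^{1/2}da,
\end{equation}
where $Q_d(x)+z$ is the translate of $Q_d(x)$ by $z$.
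\end{proposition}

\begin{proof}
We condition on $X$ throughout. Use $|w_k|\le\|\Wb\|$ and $|g_k|\le\|G\|$, Lemma~\ref{lem:hilbert}, and Lemma~\ref{lem:gaps} with $Z=G$. This gives the crude bound
\begin{equation}\label{crude}
\E[|v|^2\,|\,X]\lesssim N^3/(1-a^2),
\end{equation}
so the integrals converge.

Suppose first that $f$ is smooth and symmetric with bounded derivatives. Then $F=f(\lambda(\cdot))$ is smooth. Second order perturbation theory shows that its Hessian, in the eigenbasis of $Y$, is the bounded form
\[
\nabla^2F[A,B]=\sum_{k,l}\partial_k\partial_lf\,A_{kk}B_{ll}+\sum_{k\ne l}\frac{\partial_kf-\partial_lf}{y_k-y_l}A_{kl}B_{lk}.
\]
Let $(E_\alpha)$ be an orthonormal basis of the Hermitian matrices. The heat equation and~\eqref{ibp} give
\[
\frac{d}{da}\E F(Y)=\E\tr(\Wb\,\nabla F)-ad\sum_\alpha\E\,\nabla^2F[E_\alpha,E_\alpha]
=a\,\E\sum_\alpha\nabla^2F[E_\alpha,E_\alpha\circ\Wb].
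\]
The last sum does not depend on the basis. In the basis consisting of $u_ku_k^*$, $(u_ku_l^*+u_lu_k^*)/\sqrt2$ and $i(u_ku_l^*-u_lu_k^*)/\sqrt2$ for $k<l$, it equals
\[
\sum_kw_k\,\partial_k^2f+\sum_k\partial_kf\sum_{l\ne k}\frac{w_k+w_l}{y_k-y_l}.
\]
Now condition also on $W$ and the eigenvectors, which fixes $w$. Integration by parts in~\eqref{conddens}, with $Z=G$, gives
\[
\E[w_k\,\partial_k^2f]=\E[w_k(g_k/\sigma^2-2\varphi_k)\,\partial_kf].
\]
Hence $\frac d{da}\E f(y)=\E[v\cdot\nabla f(y)]$.

For general $f$, extend its restriction to $\{y_1\le\dots\le y_N\}$ symmetrically and mollify it with a radial kernel. The gradients converge boundedly off the walls. So the identity persists in integrated form on every subinterval of $[0,1]$, which proves~\eqref{velocity}.

It follows that the law of $y-a^3z$ solves the continuity equation with velocity $\E[v-3a^2z\,|\,X,y]$. The Wasserstein length of such a curve is at most the time integral of the $L^2$ norm of the velocity~\cite[Theorem~8.3.1]{AGS}. Jensen's inequality now gives~\eqref{BB}.
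\end{proof}

\begin{proposition}\label{prop:upper}
Let $d\ge N$, $n\ge0$ and $x=\lambda(X)$ with $X\sim\GUE(n)$. Then
\[
\E H^2\big(P_d(x),Q_d(x)\big)\lesssim\frac Nd+\frac{N^3d}{(n+d)^2}.
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{W2}
\E\Was^2\big(P_d(x),Q_d(x)\big)\lesssim N\Big(1+\frac{Nd}{n+d}\Big)^2 .
\end{equation}
For $n<d$ this follows from~\eqref{BB} and~\eqref{crude}. For $n\ge d$ put
\[
\rho=Nd/n,\qquad Z=X+G,\qquad m=n+\sigma^2 .
\]
Gaussian regression gives
\begin{equation}\label{regress}
G=\frac{\sigma^2}mZ+G',\qquad G'\sim\GUE(\sigma^2n/m)\text{ independent of }(Z,W).
\end{equation}
Thus $[g_k]_4\lesssim\sigma(1+\sqrt\rho)$. Apply Lemma~\ref{lem:moments} with $\mu=0$ and $R=\|W\|\|Z\|/m$. Since $[R]_4\lesssim\sqrt{d\rho}$, we get $[w_k]_4\lesssim\sqrt d(1+\sqrt\rho)$. The weights in Lemma~\ref{lem:hilbert} are functions of $Y$, so the conditional bound of Lemma~\ref{lem:moments} also gives
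\[
\E|T(w)|^2\lesssim\E[(\|W\|+R^2)\Psi]\lesssim\frac{dN^2}n+\frac{d^2N^3}{n^2}=N(\rho+\rho^2).
\]
In the second step we used Lemma~\ref{lem:gaps} conditionally on $W$. Altogether $\E|v|^2\lesssim N(1+\rho)^2/(1-a^2)$, and~\eqref{W2} follows from~\eqref{BB} and Minkowski's inequality.

For $d<8N$ the proposition is trivial. Otherwise write $d=d'+d''$ with $d'=\lfloor d/2\rfloor$. By~\eqref{commute} we may compare $P_{d'}P_{d''}$ with $Q_{d'}P_{d''}=P_{d''}Q_{d'}$, and the latter with $Q_{d''}Q_{d'}$. Lemma~\ref{lem:smooth} gives
\[
H\big(P_d(x),Q_d(x)\big)\le\frac{\Was(P_{d'}(x),Q_{d'}(x))}{\sqrt{d''}}+\frac{\Was(P_{d''}(x),Q_{d''}(x))}{\sqrt{d'}},
\]
and~\eqref{W2} finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:order}]
By Lemma~\ref{lem:chain}(a) and Proposition~\ref{prop:upper}, $H^2(\PP,\QQ)\lesssim\sum_j(\Delta_j^{-1}+N^2\Delta_j/t_j^2)$. It remains to take $i=1$ in
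\begin{equation}\label{telescope}
\sum_{j\ge i}\frac{\Delta_j}{t_j^2}\le\frac1{t_i}+\sum_{j>i}\Big(\frac1{t_{j-1}}-\frac1{t_j}\Big)\le\frac2{t_i}.
\end{equation}
This gives $H^2(\PP,\QQ)\lesssim\eps$.
\end{proof}

\section{The lower bound}

We next show that both terms of $\eps$ can be detected. When $\rho=Nd/n$ is small, a step moves each eigenvalue by less than a typical spacing. The displacements then inherit the skewness of the gamma distribution. To prove this, keep the notation of Section~\ref{sec:upper} and put $Y(\tau)=X+\tau(G+a\Wb)$ for $0\le\tau\le1$. Define $y_k(\tau)$, $u_k(\tau)$, $w_k(\tau)$ and $g_k(\tau)$ from the eigenvalues and eigenvectors of $Y(\tau)$.

\begin{lemma}\label{lem:freeze}
If $d\ge N$ and $\rho\le1$, then for all $\tau\in[0,1]$
\[
\E|w(\tau)-w(0)|^2\lesssim Nd\sqrt\rho,\qquad\E|g(\tau)-g(0)|^2\lesssim N\sigma^2\sqrt\rho .
\]
\end{lemma}

\begin{proof}
Take $Z=X+\tau G$, $m=n+\tau^2\sigma^2$, $b=\tau a$ and $R=\|W\|\|Z\|/m$. Then~\eqref{regress} holds with $\tau\sigma^2/m$ as the coefficient of $Z$. At time $\tau$ put
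\[
\Gamma_k^2=\sum_{l\ne k}\frac{|u_k^*Gu_l|^2+|u_k^*\Wb u_l|^2}{(y_k-y_l)^2}.
\]
We bound the numerators conditionally on $Y(\tau)$, the first by~\eqref{regress} and the second by Lemma~\ref{lem:moments} and polarisation. With Lemma~\ref{lem:gaps} this gives
\[
\E\sum_k\Gamma_k^2\lesssim\E\big[(d+d^2\|Z\|^2/m^2+\|W\|+R^2)\Psi\big]\lesssim N\rho .
\]
Hermitian matrices with a repeated eigenvalue have codimension three, so almost surely the path $Y(\cdot)$ avoids them. The projection $\Pi_k=u_ku_k^*$ satisfies $\|\frac d{d\tau}\Pi_k\|\le2\Gamma_k$. Hence $\delta_k=\|\Pi_k(\tau)-\Pi_k(0)\|$ also satisfies $\E\sum_k\delta_k^2\lesssim N\rho$.

For $\xi=g$ or $\xi=w$, write
\begin{equation}\label{split}
\E|\xi(\tau)-\xi(0)|^2=\E|\xi(\tau)|^2-\E|\xi(0)|^2-2\sum_k\E\big[\xi_k(0)(\xi_k(\tau)-\xi_k(0))\big].
\end{equation}
We have $\E|g(0)|^2=N\sigma^2$ and $\E|w(0)|^2=Nd$. By~\eqref{regress}, $\E|g(\tau)|^2\le N\sigma^2(1+C\rho)$. By~\eqref{mom} with $p=2$,
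\[
\E|w(\tau)|^2\le\E\tr W+\sum_k\E[R|w_k(\tau)|]\le Nd(1+C\sqrt\rho).
\]

For the last sum in~\eqref{split}, condition on $X$ and use~\eqref{ibp} with $A=\Pi_k(0)$ and $F=\xi_k(\tau)-\xi_k(0)$. This is allowed because $F$ is smooth on almost every line, and its gradient in the Gaussian variables is at most a polynomial times $1+\Psi^{1/2}$. Vary $G$ (if $\xi=g$) or $W$ (if $\xi=w$) in a direction $K$. The derivative of $F$ is $\tr K(\Pi_k(\tau)-\Pi_k(0))$ plus a term from the motion of $u_k(\tau)$. First order perturbation theory bounds the total by $2\|K\|(\delta_k+\Gamma_k)$. Here $K=A$ or $K=A\circ W$, so $\|K\|\le1$ or $\|K\|\le\|W\|$. By Cauchy--Schwarz, the sum is $O(N\sigma^2\sqrt\rho)$ for $g$ and $O(Nd\sqrt\rho)$ for $w$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $d\ge N$, $\rho=Nd/n\le1$ and $x=\lambda(X)$ with $X\sim\GUE(n)$. With probability at least $1-C\rho^{1/4}$, we have $H^2(P_d(x),Q_d(x))\ge cN/d$.
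\end{proposition}

\begin{proof}
Take $f(y)=\sum_k\sin((y_k-x_k)/\sqrt d)$ and $D(x)=P_df(x)-Q_df(x)$. By~\eqref{velocity},
\[
D(x)=\frac1{\sqrt d}\int_0^1a\sum_k\E\Big[\Big(\frac{w_kg_k}{\sigma^2}+T(w)_k\Big)\cos\frac{y_k-x_k}{\sqrt d}\,\Big|\,X\Big]da .
\]
Let $D_0$ be the same expression with $T(w)$ deleted and with $w$, $g$, $y-x$ replaced by $w(0)$, $g(0)$, $g(0)+aw(0)$. Since $y-x=\int_0^1(g(\tau)+aw(\tau))\,d\tau$, Lemma~\ref{lem:freeze} gives $\E|y-x-g(0)-aw(0)|^2\lesssim Nd\sqrt\rho$. We also have $\E|T(w)|^2\lesssim N\rho$ and $[w_k(0)g_k(0)]_2=\sigma\sqrt d$. Making the replacements one at a time and using Cauchy--Schwarz, we find
\begin{equation}\label{Derror}
\E|D(x)-D_0|\lesssim\frac{N\rho^{1/4}}{\sqrt d}\int_0^1\frac{da}{\sqrt{1-a^2}}\lesssim\frac{N\rho^{1/4}}{\sqrt d}.
\end{equation}

Given $X$, the variables $w_k(0)$ and $g_k(0)$ are independent. The first is a centred gamma variable of shape $d$, and the second is normal with variance $\sigma^2$. So~\eqref{velocity} in dimension one shows that
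\[
D_0=N\,\E\sin\frac{w_1(0)}{\sqrt d}=-N\Big(1+\frac1d\Big)^{-d/2}\sin\Big(\sqrt d-d\arctan\frac1{\sqrt d}\Big).
\]
The argument of the last sine lies between $2/(15\sqrt d)$ and $1/(3\sqrt d)$. By~\eqref{Derror} and Markov's inequality, $|D(x)|\ge cN/\sqrt d$ with probability at least $1-C\rho^{1/4}$.

The matrix function $f(\lambda(\cdot))$ is $\sqrt{N/d}$-Lipschitz. By~\eqref{poincare}, $f$ has variance $O(N)$ under both $P_d(x)$ and $Q_d(x)$. Lemma~\ref{lem:test} and $N/d\le1$ give the result.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:order}]
At the first time we use a cubic statistic, as in~\cite{BDER,RR}. Let
\begin{equation}\label{cubic}
M_s(A)=\tr A^3-3Ns\tr A .
\end{equation}
For $W\sim\Wis(n)$ the means of $\tr W$, $\tr W^2$, $\tr W^3$ are $nN$, $nN(n+N)$ and $nN(n^2+3nN+N^2+1)$. Hence $\E M_n(\Wb)=n(N^3+N)$, while the mean of $M_n$ under $\GUE(n)$ is zero. For $n\ge N$ both variances are $O(N^3n^3)$, by~\eqref{norms} and~\eqref{poincare}. Lemma~\ref{lem:test} with $n=Nt_1$ gives
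\begin{equation}\label{first}
H^2(\PP,\QQ)\ge c\min(1,N^2/t_1),\qquad1-\TV(\PP,\QQ)\lesssim t_1/N^2 .
\end{equation}

For $0<r\le1$, let $\eps_r$ be the sum of $1/\Delta_j$ over those $j$ with $N\Delta_j\le rt_{j-1}$. Every other $j$ has $t_j\le2N\Delta_j/r$, and so $1/\Delta_j\le4N^2r^{-2}\Delta_j/t_j^2$. By~\eqref{telescope},
\begin{equation}\label{epsr}
\eps\le\frac{9N^2}{r^2t_1}+\eps_r .
\end{equation}
The steps counted in $\eps_r$ have $\rho\le r$. For them Proposition~\ref{prop:lower} gives $\QQ(h_j<c/\Delta_j)\lesssim r^{1/4}$, in the notation of Lemma~\ref{lem:chain}. Apply Markov's inequality to the sum of $1/\Delta_j$ over the steps at which this event occurs. We get
\[
\QQ(h<c\eps_r/2)\lesssim r^{1/4}.
\]
If $r$ is a small absolute constant, Lemma~\ref{lem:chain}(b) shows that $H^2(\PP,\QQ)\gtrsim\min(1,\eps_r)$. With~\eqref{first} and~\eqref{epsr}, this proves the lower bound on $H^2$.

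Finally let $\eps\ge1$ and $r=\eps^{-1/4}$. If $\eps_r\ge\eps/2$, Lemma~\ref{lem:chain}(c) gives $1-\TV(\PP,\QQ)\lesssim\eps^{-1/32}$. Otherwise $N^2/t_1\ge\sqrt\eps/18$ by~\eqref{epsr}, and~\eqref{first} applies.
\end{proof}

\section{The critical window}

In this section we prove Theorem~\ref{thm:profile} by showing that, asymptotically, only the cubic statistics~\eqref{cubic} matter. All probabilities refer to $\mathbf B$ unless stated otherwise, and $o_P(1)$ denotes a term tending to zero in probability.

By It\^o's formula, $\M(s)=M_s(\mathbf B(s))$ is a martingale with $d\M=3\tr((\mathbf B^2-Ns)\,d\mathbf B)$. Wick's formula and the semicircle law give
\begin{equation}\label{bracket}
\E\M(s)^2=3(N^3+N)s^3,\qquad\frac{|\mathbf B(s)^2-Ns|^2}{N^3s^2}\to1\quad\text{in $L^1$ as }N\to\infty .
\end{equation}
By scaling, the limit is uniform in $s$. For a step from $n$ to $n+d$ we write $X=\mathbf B(n)$, $Y=\mathbf B(n+d)$ and $G=Y-X$, and we define
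\begin{equation}\label{score}
\omega=\frac d{3((n+d)^3-n^3)},\qquad S=\omega\big(\M(n+d)-\M(n)\big),\qquad\I(n,d)=N^3d\,\omega .
\end{equation}
Then $S$ is a function of $x=\lambda(X)$ and $y=\lambda(Y)$, and $\E S^2=(1+N^{-2})\I(n,d)$. Let $S_j$ and $\I_j$ be these quantities for $(n,d)=(n_{j-1},d_j)$. We have $\sum_j\I_j=\I$.

The sum $\sum_jS_j$ is the final value of a continuous martingale. If $N\to\infty$ and $\I\to\I_\infty<\infty$, its bracket tends to $\I_\infty$ in $L^1$, by~\eqref{bracket}. The martingale central limit theorem then gives
\begin{equation}\label{clt}
\sum_jS_j\to\mathcal N(0,\I_\infty)\quad\text{in law}.
\end{equation}
Long and short steps need different arguments, which we give as two lemmas.

\begin{lemma}\label{lem:long}
Let $N\to\infty$, with $n=O(N^3)$ and $d\asymp N^3$. Let $\ell(x,y)$ be the density of $P_d(x)$ with respect to $Q_d(x)$. Then $\log\ell(x,y)=S-\frac12\I(n,d)+o_P(1)$.
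\end{lemma}

\begin{proof}
We may assume that $n/N^3$ and $d/N^3$ converge.

\emph{The matrix likelihood ratio.} Let $\Lambda$ be the density of $\Wb$ with respect to $\GUE(d)$, evaluated at $G$. Then $\ell=\E[\Lambda\,|\,x,y]$. We expand $\Lambda$ as in~\cite{RR}. The two normalising constants are $\pi^{N(N-1)/2}\prod_{k=0}^{N-1}\Gamma(d-k)$ and $(2\pi d)^{N/2}(\pi d)^{N(N-1)/2}$. On the event $\|G\|\le3\sqrt{Nd}$, the formulae of Stirling and Taylor give
\begin{align*}
\log\Lambda&=-\frac{N^3}{6d}+\tr\Big((d-N)\log\Big(1+\frac Gd\Big)-G+\frac{G^2}{2d}\Big)+o(1)\\
&=-\frac{N^3}{6d}+\frac{M_d(G)}{3d^2}-\frac{\tr G^4}{4d^3}+\frac{N\tr G^2}{2d^2}+o(1).
\end{align*}
By the semicircle law, the terms with $\tr G^4$ and $\tr G^2$ cancel up to $o_P(1)$. The variable $S^*=M_d(G)/3d^2$ is asymptotically normal with variance $N^3/3d$, by~\eqref{clt} for one step. So $\Lambda$ converges in law to a variable of mean one. Since $\E\Lambda=1$, it is uniformly integrable.

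Put $\Xi=S^*-S$. From $\E[\M(n+d)-\M(n)\,|\,G]=M_d(G)$ we get $\E[S^*S]=\E S^2$. Hence $\E\Xi^2$ converges to $\nu=\lim(N^3/3d-\I(n,d))$, and
\begin{equation}\label{Lambda}
\log\Lambda=S-\tfrac12\I(n,d)+\Xi-\tfrac12\nu+o_P(1).
\end{equation}
We claim that for each real $\theta$, uniformly over measurable $F=F(x,y)$ with values in $[-1,1]$,
\begin{equation}\label{indep}
\E[e^{i\theta\Xi}F]-e^{-\nu\theta^2/2}\,\E F\to0 .
\end{equation}
This says that the conditional law of $\Xi$ given $(x,y)$ tends to $\mathcal N(0,\nu)$ in probability. The lemma then follows from~\eqref{Lambda}: take the conditional expectation of $\min(\Lambda,L)$ and let $L\to\infty$, using uniform integrability and the tightness of $S$.

\emph{Smoothing the test function.} Fix a small $\eta>0$, and let $\Xi'$ be defined like $\Xi$ with $d$ replaced by $d'=(1-\eta)d$. The martingale property and~\eqref{bracket} show that $\E(\Xi-\Xi')^2=O(\eta)$. In $\E[e^{i\theta\Xi'}F]$ we may average $F$ over the last increment $\mathbf B(n+d)-\mathbf B(n+d')$. For fixed $x$, the average is a smooth unitarily invariant function of $\mathbf B(n+d')$. Its gradient $K$ commutes with $\mathbf B(n+d')$ and satisfies $|K|\le(\eta d)^{-1/2}$. We let $\eta\to0$ at the end and rename $d'$ as $d$. It therefore suffices to prove~\eqref{indep} when $K=\nabla_GF$ commutes with $Y$ and $|K|=O(d^{-1/2})$.

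\emph{Integration by parts.} Define
\[
U=\frac{G^2-Nd}{3d^2}-\omega\big(3(X^2-Nn)+3X\circ G+G^2-Nd\big).
\]
The divergences in $G$ of $G^2$ and $X\circ G$ are $2N\tr G$ and $N\tr X$. Hence $\Xi=\tr(UG)-d\operatorname{div}_GU$. For $\chi(\theta)=\E[e^{i\theta\Xi}F]$ this gives
\begin{equation}\label{ode}
\chi'(\theta)=-\theta\,\E\big[e^{i\theta\Xi}F\,d\tr(U\nabla_G\Xi)\big]+i\,\E\big[e^{i\theta\Xi}\,d\tr(UK)\big].
\end{equation}
The variable $d\tr(U\nabla_G\Xi)$ has mean $\E\Xi^2$. It is $N^3/d$ times the normalised trace of a polynomial, with bounded coefficients, in $X/\sqrt{Nd}$ and $G/\sqrt{Nd}$. Its variance is $O(N^{-2})$ by the Poincar\'e inequality, so it tends to $\nu$ in $L^2$.

For the second term, put $m=n+d$ and write $G=\frac dmY+G'$ and $X=\frac nmY-G'$. Here $G'\sim\GUE(nd/m)$ is independent of $Y$. After this substitution the coefficient of $Y^2-Nm$ in $U$ is
\[
m^{-2}\big(\tfrac13-\omega(3n^2+3nd+d^2)\big)=0 .
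\]
What remains is a combination of $Y\circ G'$ and $G'^2-Nnd/m$ with coefficients $O(d^{-2})$. In the eigenbasis of $Y$, each diagonal entry of these two matrices has second moment $O(Nd^2)$. Since $K$ is diagonal in that basis,
\[
\E|d\tr(UK)|=O\big(d\cdot d^{-1/2}\cdot N/d\big)=O(N/\sqrt d)\to0 .
\]
Thus $\chi'(\theta)=-\nu\theta\chi(\theta)+o(1)$, uniformly in $F$ and for bounded $\theta$. This proves~\eqref{indep}.
\end{proof}

For a short step the matrix likelihood ratio may degenerate. The eigenvalues nevertheless behave like Dyson Brownian motion with the additional drift
\[
\beta_n(z)=\frac{\min(z^2,9Nn)-Nn}{3n^2}.
\]
We apply $\beta_n$ to vectors coordinatewise and to matrices by functional calculus.

\begin{lemma}\label{lem:short}
Let $8N\le d\le n$, $\rho=Nd/n$ and $\kappa^2=d/n+N/d+N^{-2}$. If $x=\lambda(X)$ with $X\sim\GUE(n)$, then
\[
\E H^2\big(P_d(x),Q_d(x+d\beta_n(x))\big)\lesssim\frac Nd(1+\rho+\kappa^2\rho^2).
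\]
\end{lemma}

\begin{proof}
Write $\beta=\beta_n$. For laws depending on $x$, write $\mu\approx\mu'$ if $\E\Was^2(\mu,\mu')\lesssim N(1+\rho+\kappa^2\rho^2)$. We first show, for $N\le d\le n$, that
\begin{equation}\label{drift}
P_d(x)\approx Q_d(x)+d\beta(x).
\end{equation}
We return to the notation of Section~\ref{sec:upper}, with $Z=X+G$ and $m=n+\sigma^2$. Set
\[
\widetilde w=w-\frac{ad}my,\qquad\widetilde g=g-\frac{\sigma^2}my .
\]
Since $u_k^*WZu_k-dy_k=u_k^*\Wb Zu_k-adw_k$, Lemma~\ref{lem:moments} applies to $\widetilde w_k$ with $R=\|\Wb\|(d+\|Z\|)/m$. By~\eqref{norms} and Lemma~\ref{lem:gaps}, $[R]_4\lesssim\kappa\sqrt{d\rho}$ and $\E[R^2\Psi]\lesssim N\kappa^2\rho^2$. Also $\widetilde g_k=u_k^*G'u_k-a\sigma^2w_k/m$ by~\eqref{regress}. As in Proposition~\ref{prop:upper}, we conclude that
\[
[\widetilde w_k]_4\lesssim\sqrt d(1+\kappa\sqrt\rho),\qquad
[\widetilde g_k]_4\lesssim\sigma(1+\kappa\sqrt\rho),\qquad
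\E|T(\widetilde w)|^2\lesssim N(\rho+\kappa^2\rho^2).
\]
Because $T(y)_k=-(N-1)$, we have the exact decomposition
\[
v_k=a^2d\Big(\frac{y_k^2}{m^2}-\frac{N-1}m\Big)+a\Big(\frac{\widetilde w_kg_k}{\sigma^2}+\frac{ad\,y_k\widetilde g_k}{m\sigma^2}+T(\widetilde w)_k\Big).
\]
Recall that $[g_k]_4\lesssim\sigma(1+\sqrt\rho)$, and note that $[dy_k/m]_4\lesssim\sqrt{d\rho}$. So the second summand, as a vector, has mean square $\lesssim N(1+\rho+\kappa^2\rho^2)/(1-a^2)$.

In the first summand we replace $m$ by $n$, then $N-1$ by $N$, then $y$ by $x$, and finally $x_k^2$ by $\min(x_k^2,9Nn)$. The result is $3a^2d\beta(x)$. In $L^2$ these changes cost at most $C\sqrt N\rho$ times $d/n$, $1/N$, $\sqrt{d/n}$ and $e^{-cN}$ respectively. For the third we used $[|Y-X|]_4\lesssim N\sqrt d$. Now~\eqref{drift} follows from~\eqref{BB} with $z=d\beta(x)$.

Next we move the translation to the starting point. Write $d=d'+d''$ with $d'=\lfloor d/2\rfloor$. For $e\in\{d',d''\}$, $K\in\{P_e,Q_e\}$ and $0\le\alpha\le d$, we claim that
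\begin{equation}\label{move}
K(x+\alpha\beta(x))\approx K(x)+\alpha\beta(x).
\end{equation}
The function $\beta$ has Lipschitz constant $L=2\sqrt N\,n^{-3/2}$, and the same is true of the matrix function in the Hilbert--Schmidt norm. As $dL\le1$, the map $z\mapsto z+\alpha\beta(z)$ is nondecreasing. Let $A$ be the matrix increment that defines $K$, and now put $Y=X+A$ and $y=\lambda(Y)$. Consecutive vectors in the list
\[
\lambda(X+\alpha\beta(X)+A),\qquad\lambda(Y+\alpha\beta(Y))=y+\alpha\beta(y),\qquad y+\alpha\beta(x)
\]
differ by at most $dL|A|$. This has mean square at most $4N\rho^2d/n$, which proves~\eqref{move}.

Since $e\asymp d$, the error in~\eqref{drift} for $e$ is of the same order as for $d$. Combining~\eqref{drift} and~\eqref{move}, we get
\[
P_{d'}(x)\approx Q_{d'}(x+d'\beta(x)),\qquad P_{d''}(x+d'\beta(x))\approx Q_{d''}(x+d\beta(x)).
\]
Apply $P_{d''}$ to the first pair and $Q_{d'}$ to the second. The two middle laws then coincide by~\eqref{commute}, and Lemma~\ref{lem:smooth} completes the proof.
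\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
We may pass to subsequences. By~\eqref{telescope}, $N^2/3t_1\le\I\le2N^2/3t_1$. If $N^2/t_1$ tends to $0$ or $\infty$, the claim follows from Theorem~\ref{thm:order}. So assume that $t_1\asymp N^2$ and $\I\to\I_\infty\in(0,\infty)$. Since $\min_j\Delta_j\to\infty$, we have $N\to\infty$.

For $0<\eta<1$, call step $j$ \emph{late} if $t_j>t_1/\eta$. Call any other step \emph{long} if $\Delta_j>\eta t_{j-1}$, and \emph{short} otherwise. For fixed $\eta$ there are boundedly many long steps, and Lemma~\ref{lem:long} applies to each. We may therefore let $\eta\to0$ so slowly that
\begin{equation}\label{longsum}
\sum_{\rm long}\big(\log\ell_j-S_j+\tfrac12\I_j\big)=o_P(1),
\end{equation}
where $\ell_j$ is the density ratio of step $j$.

Write $b_j=\beta_{n_{j-1}}$. Let $\PP'$ be the Markov chain with kernel $P_{d_j}(x)$ on long steps, $Q_{d_j}(x+d_jb_j(x))$ on short steps, and $Q_{d_j}(x)$ on late steps. Let $h'$ be the sum $h$ of Lemma~\ref{lem:chain} for the pair $(\PP,\PP')$. Proposition~\ref{prop:upper}, \eqref{telescope} and Lemma~\ref{lem:short} give
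\begin{equation}\label{hprime}
\E_\QQ h'\lesssim\sum_j\frac1{\Delta_j}+\frac{\eta N^2}{t_1}+\sum_{\rm short}\frac{\rho_j+\kappa_j^2\rho_j^2}{\Delta_j}\to0 .
\end{equation}
Indeed, $\sum_{\rm short}\rho_j^2/\Delta_j=N^2\sum_{\rm short}\Delta_j/t_{j-1}^2$ is bounded and $\max_{\rm short}\kappa_j\to0$. The sum of $\rho_j/\Delta_j$ tends to zero by Cauchy--Schwarz.

We now compute $d\PP'/d\QQ$. Put $X_j=\mathbf B(n_{j-1})$ and $G_j=\mathbf B(n_j)-X_j$, and let $\mathcal Y$ be generated by the observed spectra. The formula for a shifted Gaussian density shows that
\[
\frac{d\PP'}{d\QQ}=\E[\Lambda'\,|\,\mathcal Y]\prod_{\rm long}\ell_j,\qquad
\log\Lambda'=\sum_{\rm short}\Big(\tr(b_j(X_j)G_j)-\frac{d_j}2|b_j(X_j)|^2\Big).
\]
We have $d_j|b_j(X_j)|^2\lesssim N^3d_j/n_{j-1}^2\lesssim\I_j$ deterministically, so $\Lambda'$ is bounded in $L^2$.

Consider one short step and drop the index $j$. The difference $\M(n+d)-\M(n)-3\tr((X^2-Nn)G)$ has variance $3(N^3+N)(3nd^2+d^3)$, and $3\omega=(1+O(\eta))/3n^2$. The truncation in $\beta_n$ has an exponentially small effect. Together with~\eqref{bracket}, this gives, uniformly over short steps,
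\[
\E\big(\tr(b_j(X_j)G_j)-S_j\big)^2=o(\I_j),\qquad
\E\big|d_j|b_j(X_j)|^2-\I_j\big|=o(\I_j).
\]
The differences in the first estimate are martingale increments, so they are orthogonal. Hence $\log\Lambda'=\sum_{\rm short}(S_j-\frac12\I_j)+o_P(1)$. This sum is tight and $\mathcal Y$-measurable, and $\Lambda'$ is uniformly integrable. By truncation, the same expansion holds for $\log\E[\Lambda'\,|\,\mathcal Y]$.

The late steps have $\sum_{\rm late}\I_j\to0$ by~\eqref{telescope}. With~\eqref{longsum} and~\eqref{clt} we obtain
\[
\log\frac{d\PP'}{d\QQ}=\sum_jS_j-\frac\I2+o_P(1)\to\mathcal N(-\I_\infty/2,\I_\infty)\quad\text{in law under }\QQ .
\]
For a standard normal $\zeta$, it follows that
\[
\TV(\PP',\QQ)=\E_\QQ\Big(1-\frac{d\PP'}{d\QQ}\Big)_+\to\E\big(1-e^{\sqrt{\I_\infty}\zeta-\I_\infty/2}\big)_+=\erf\sqrt{\I_\infty/8}.
\]
The limit of $d\PP'/d\QQ$ has mean one, so these densities are uniformly integrable. By~\eqref{hprime}, $h'\to0$ in probability under $\PP'$ as well. Lemma~\ref{lem:chain}(d) with $\nu=\PP'$ gives $\TV(\PP,\PP')\to0$, and the theorem follows.
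\end{proof}

\appendix

\section{Proof of the Hellinger estimates for sequences}\label{app}

Here we prove Lemma~\ref{lem:chain}. All expectations are under $\nu$. Put $R_j=\sqrt{p_j/q_j}$, $R=\prod_jR_j$ and $H=H(\mu,\nu)$. Given the past, $R_j$ has mean $1-h_j/2$, and $(R_j-1)^2$ has mean at most $h_j$. Moreover,
\[
\E R=1-H^2/2,\qquad\E R^2\le1,\qquad\E(R-1)^2\le H^2,\qquad\E[Re^{h/2}]\le1 .
\]
The last bound follows by successive conditioning, since $(1-h_j/2)e^{h_j/2}\le1$.

(a) Let $A=\sum_j(R_j-1)^2$ and $M=\sum_j(R_j-1+h_j/2)$. Then $\E M=0$, and both $\E M^2$ and $\E A$ are at most $\E h$. If $A\le1/4$, every $R_j$ is at least $1/2$, so $\log R_j\ge(R_j-1)-(R_j-1)^2$. Therefore, in all cases,
\[
1-R\le-M+h/2+A+(1+|M|)\mathbf 1_{A>1/4}.
\]
As $\nu(A>1/4)\le4\E h$, taking expectations gives $H^2/2\le(\frac12+1+4+2)\E h$.

(b) Since $\nu(R<1/2)\le4H^2$, we have
\[
H^2/2\ge\E[R(e^{h/2}-1)]\ge\tfrac\theta4\big(\nu(h\ge\theta)-4H^2\big),
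\]
which rearranges to the claim.

(c) We have $1-\TV(\mu,\nu)\le\E R$. The event $h\ge\theta$ contributes at most $e^{-\theta/2}$ to $\E R$. Its complement contributes at most $\nu(h<\theta)^{1/2}$.

(d) Let $\widetilde\mu$ use $p_j$ as long as $h_1+\dots+h_j\le\theta$, and $q_j$ afterwards. By~(a), $\TV(\widetilde\mu,\nu)\le\sqrt{15\theta}$. The laws $\mu$ and $\widetilde\mu$ agree on $\{h\le\theta\}$, so
\[
\TV(\mu,\widetilde\mu)\le\widetilde\mu(h>\theta)\le\nu(h>\theta)+\sqrt{15\theta}.
\]
The triangle inequality finishes the proof.\qed

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{Bergstrom} H.~Bergstr\"om, On the central limit theorem, \emph{Skand. Aktuarietidskr.} 27 (1944), 139--153.

\bibitem{Bru} M.-F.~Bru, Wishart processes, \emph{J. Theoret. Probab.} 4 (1991), 725--751.

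\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan and M.~Z.~R\'acz, Testing for high-dimensional geometry in random graphs, \emph{Random Structures Algorithms} 49 (2016), 503--532.

\bibitem{BG} S.~Bubeck and S.~Ganguly, Entropic CLT and phase transition in high-dimensional Wishart matrices, arXiv:1509.03258.

\bibitem{CW} D.~Ch\'etelat and M.~T.~Wells, The middle-scale asymptotics of Wishart matrices, arXiv:1705.03510.

\bibitem{Dyson} F.~J.~Dyson, A Brownian-motion model for the eigenvalues of a random matrix, \emph{J. Math. Phys.} 3 (1962), 1191--1198.

\bibitem{Ipsen} J.~R.~Ipsen, The Laguerre Unitary Process, arXiv:1903.00176.

\bibitem{JL} T.~Jiang and D.~Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, \emph{J. Theoret. Probab.} 28 (2015), 804--847.

\bibitem{KLS} Yu.~M.~Kabanov, R.~Sh.~Liptser and A.~N.~Shiryaev, On the variation distance for probability measures defined on a filtered space, \emph{Probab. Theory Related Fields} 71 (1986), 19--35.

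\bibitem{KO} W.~K\"onig and N.~O'Connell, Eigenvalues of the Laguerre process as non-colliding squared Bessel processes, \emph{Electron. Commun. Probab.} 6 (2001), 107--114.

\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati, Stein's method, logarithmic Sobolev and transport inequalities, \emph{Geom. Funct. Anal.} 25 (2015), 256--306.

\bibitem{Meyer} R.~A.~Meyer, A non-asymptotic bound on the TV distance between a Wishart matrix and an appropriately scaled GOE matrix, arXiv:2606.16018.

\bibitem{MV} H.~L.~Montgomery and R.~C.~Vaughan, Hilbert's inequality, \emph{J. London Math. Soc.} (2) 8 (1974), 73--82.

\bibitem{RR} M.~Z.~R\'acz and J.~Richey, A smooth transition from Wishart to GOE, arXiv:1611.05838.

\bibitem{TV} A.~M.~Tulino and S.~Verd\'u, Random matrix theory and wireless communications, \emph{Found. Trends Commun. Inf. Theory} 1 (2004), 1--182.

\end{thebibliography}

\end{document}
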